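# Optimal Width of Certified Cost Forecasts: Iterated Logarithms and a log* Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of an inventory policy over the next $H$ periods can be forecast by $N$ intervals of which at most $\beta N$ miss, whatever the demand. We determine how narrow such intervals can be when the period costs are independent and identically distributed. If the miss budget $\beta N$ equals $kH$ for a fixed integer $k$, the optimal expected width is of order $\sqrt{H\ln^{(k)}H}$, where $\ln^{(k)}$ is the $k$-fold logarithm. The Gaussian width of an uncertified forecast is asymptotically attainable if and only if $N/(H\log^*H)\to\infty$. We obtain the leading constants in both regimes. The lower bounds hold even for a known cost distribution, and a data-driven method attains the optimal orders.

## 1. Introduction

Online prediction intervals can attain a prescribed empirical coverage on arbitrary data by feeding back past errors [1, 2], also when the errors are observed late [3, 4, 5]. Hult, Zachariah and Stoica [6] applied this idea to the operating cost of an inventory policy, summed over a sliding horizon of $H$ periods. Their guarantee is exact in finite samples, and they leave the tightness of the intervals for future work.

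Lower bounds on efficiency are known for one-step prediction. Srinivas [7] characterizes the tradeoff between width and errors on arbitrary sequences. Liu [8] and Gui, Barber and Ma [9] are closest to our work, and we adopt their criterion: validity on every sequence and efficiency on independent and identically distributed (i.i.d.) data. Liu shows, under regularity conditions, that a running error quota costs a cumulative excess size of order $\ln T$ at a known terminal time $T$, and that a *fixed* feedback delay leaves this order unchanged. Gui et al. find how tightly empirical coverage can be constrained before the rate of agreement with an oracle deteriorates. These results do not determine the dependence on the horizon, nor do they treat targets that are overlapping sums.

We find this dependence for the problem posed in [6]. Consecutive horizon costs share most of their terms, so one short burst of cost can make nearly $H$ pending intervals miss. The miss budget is therefore naturally counted in units of $H$. We show that each additional unit adds one logarithm. If $\beta N=kH$ with $k\ge1$ fixed, the optimal mean width is

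$$
(2+o(1))\,(1-\beta)\,\sigma\sqrt{H\,\underbrace{\ln\cdots\ln}_{k}H},
$$

where $\sigma^2$ is the variance of a period cost (Theorem 5). For longer runs, a forecaster must in effect hold $H\log^*H$ misses in reserve (Theorem 6). It also follows that the default method of [6] can be improved by an unbounded factor, whichever nominal predictor it uses (Remark 2).

Our construction treats pending intervals as potential misses, as in [6]. It answers increasingly rare failures with increasingly large expenditures, a device that also produces towers of exponentials in feedback communication [10]. The lower bounds use the standard technique of changing measure.

**Notation.** We write $a\wedge b$ and $a\vee b$ for minimum and maximum, and $|I|$ for the length of an interval. Let $\psi(z)=2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function. Set $\ell_0=H$, $\ell_j=\ln\ell_{j-1}$ and $\log^*H=\min\{j:\ell_j\le1\}$. For fixed $\varepsilon>0$ and $H\to\infty$,

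$$
\frac{\ln\ell_j}{\log^*H}\to\infty\quad\text{uniformly over } j\le(1-\varepsilon)\log^*H, \tag{1}
$$

because $\ln\ell_j$ exceeds a tower of at least $\varepsilon\log^*H-2$ exponentials.

## 2. Problem formulation

The period costs $C_0,\dots,C_{T-1}$ are scaled to lie in $[0,1]$. There are $N=T-H+1$ horizon costs,

$$
C^H_t=\sum_{\tau=t}^{t+H-1}C_\tau,\qquad 0\le t<N.
$$

We write $n=N/H$ and assume $n\ge1$ and $H\ge2$. The information $\mathcal D_t$ consists of $C_0,\dots,C_{t-1}$ and an independent random seed. A *forecaster* maps $\mathcal D_t$ measurably to a closed, possibly empty, interval $I_t$. The interval *misses* if $C^H_t\notin I_t$, and this is observed at time $t+H$.

Fix $\beta\in(0,1/2)$. Following the coverage requirement of [6], we call a forecaster *certified* if

$$
\boxed{\ \sum_{t=0}^{N-1}\mathbb 1\big(C^H_t\notin I_t\big)\le\beta N\ } \tag{2}
$$

for every cost sequence and every seed.

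Efficiency is evaluated under a law $\mathbb P$ for which the costs are i.i.d. with mean $m$ and variance $\sigma^2>0$. Their distribution is fixed but otherwise arbitrary, and we extend the sequence beyond $T$ when convenient. The quantities of interest are

$$
\boxed{\ L=\frac1N\sum_{t=0}^{N-1}\mathbb E|I_t|,\qquad L^\star=\inf_{\text{certified}}L\ } \tag{3}
$$

where the infimum includes forecasters that know $\mathbb P$. Without (2), a Gaussian interval of width

$$
L_{\mathrm G}=2\sigma\sqrt H\,\psi^{-1}(1-\beta)
$$

covers with probability $1-\beta+o(1)$.

Such costs arise in the inventory system of [6], where $X_{t+1}=\max\{0,X_t+U_t-W_t\}$ and the demand satisfies $0\le W_t<W^{\max}$. The policy $U_t=W^{\max}-X_t$ meets every service level. Its scaled holding cost is $C_t=X_{t+1}/W^{\max}=1-W_t/W^{\max}$, which is i.i.d. whenever the demand is.

## 3. Method

We first show that every certified forecaster must keep a reserve of misses. We then construct a forecaster for which essentially the same reserve suffices. These two finite-sample results yield the optimal widths.

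To *tilt* a cost by $\lambda\in[-1,1]$ means to multiply its distribution by the density $1+\lambda(c-m)$. The tilted cost has mean $m+\lambda\sigma^2$ and variance at most $1/4$.

### 3.1 A necessary reserve

Fix a forecaster with $L<\infty$ and a number $\delta\in(0,1/3)$. Put $w=1\vee(nL/\sqrt H)$, so that $\sum_t\mathbb E|I_t|\le wH^{3/2}$.

**Lemma 1.** *Let $H\le s\le N$, and let $G$ be an event of probability $p>0$ determined by $\mathcal D_s$. Suppose that*

$$
u:=\Big(\frac{6w}{p\delta^2\sigma^2}\Big)^2\le H .
$$

*Then there is an event $G'\subseteq G$, determined by $\mathcal D_{s+H-1}$ and of probability at least $pe^{-u}/4$, on which at least $(1-3\delta)H$ of the intervals $I_{s-H},\dots,I_{s-1}$ miss.*

**Proof.** The assumption implies $\delta H\ge1$, so $d=\lceil\delta H\rceil\le2\delta H<H$. Define the burst

$$
Z=\sum_{\tau=s}^{s+d-1}(C_\tau-m).
$$

For $0\le x\le d\sigma^2$, tilt these $d$ costs by $\lambda=x/(d\sigma^2)$. By Chebyshev's inequality, the event $|Z-x|<\sqrt H$ then has probability at least $3/4$. The likelihood ratio has second moment $(1+\lambda^2\sigma^2)^d\le e^{x^2/(d\sigma^2)}$ under $\mathbb P$. The Cauchy–Schwarz inequality therefore gives

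$$
\mathbb P\big[|Z-x|<\sqrt H\big]\ge\tfrac12e^{-x^2/(d\sigma^2)}. \tag{4}
$$

Let $G_0$ be the part of $G$ on which $\sum_{t=s-H}^{s-1}|I_t|\le2wH^{3/2}/p$. Markov's inequality gives $\mathbb P[G_0]\ge p/2$.

For $s-H+d\le t<s$, the horizon of $t$ contains the whole burst. Thus $R_t=C^H_t-Z$ depends only on costs outside the burst, and $I_t$ covers exactly when $Z\in I_t-R_t$. Consider the disjoint cells

$$
A_j=\big((2j-1)\sqrt H,\,(2j+1)\sqrt H\big),\qquad 0\le j<\nu:=\lceil3w/(p\delta)\rceil .
$$

The interval $I_t-R_t$ meets at most $|I_t|/(2\sqrt H)+2$ cells. On $G_0$, the total number of incidences is at most $wH/p+2H\le\delta H\nu$. Hence some cell is met by at most $\delta H$ of these intervals. Let $j^*$ be the first such index and set $G'=G_0\cap\{Z\in A_{j^*}\}$. On $G'$ there are at least $H-d-\delta H\ge(1-3\delta)H$ misses.

The centre $x$ of any cell satisfies

$$
x\le\frac{6w\sqrt H}{p\delta}=\delta\sigma^2\sqrt{uH}\le d\sigma^2,\qquad\frac{x^2}{d\sigma^2}\le u .
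$$

Both $G_0$ and $j^*$ are determined by the seed and the costs outside the burst, which are independent of $Z$. So (4) gives $\mathbb P[G']\ge pe^{-u}/4$. ∎

After an event of probability $p$, a forecaster can afford to widen its intervals by a factor of about $1/p$. Lemma 1 shows that these wider intervals still fail with probability $e^{-O(1/p^2)}$, for fixed $w$ and $\delta$. We now iterate this step.

**Theorem 2.** *Let $k$ be an integer with $1\le k\le n\wedge\log^*H$. Let $M$ count the misses among the first $N-kH$ intervals of a certified forecaster. Then*

$$
\mathbb P\big[M>\beta N-(1-3\delta)kH\big]\le\frac{11w}{\delta^2\sigma^2\sqrt{\ell_{k-1}}}. \tag{5}
$$

*This holds for every $\beta\in(0,1)$, even if (2) is required only $\mathbb P$-almost surely.*

**Proof.** Let $G_1$ be the event in (5), and suppose that the bound fails. Put $s_j=N-(k-j)H$. For an event $G_j$, write $u_j$ for the corresponding quantity $u$ in Lemma 1. Then $G_1$ is determined by $\mathcal D_{s_1}$, and $3u_1\le\ell_{k-1}$.

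Suppose that $j\le k$, that $G_j$ is determined by $\mathcal D_{s_j}$, and that $3u_j\le\ell_{k-j}$. Lemma 1 applies at $s_j$ and yields an event $G_{j+1}\subseteq G_j$. Since $u_j\ge36$,

$$
3u_{j+1}\le48u_je^{2u_j}\le e^{3u_j}.
$$

If $j<k$, it follows that $3u_{j+1}\le\ell_{k-j-1}$. Moreover, $G_{j+1}$ is then determined by $\mathcal D_{s_{j+1}}$, so the induction continues.

We obtain an event $G_{k+1}\subseteq G_1$ of positive probability on which each of the last $k$ blocks of $H$ intervals has at least $(1-3\delta)H$ misses. The total then exceeds $\beta N$, contradicting (2). ∎

**Remark 1.** If $\beta N\le(1-\varepsilon)H$, take $k=1$ and $\delta=\varepsilon/4$. The event in (5) is then certain, so $L^\star$ is of order $H$, like the width of the trivial interval $[0,H]$.

**Remark 2.** With its default parameter $b_*=H$ and any burn-in time, the method of [6] has an error bound function $b(t)\le H+\beta t$. Its first $2H$ intervals therefore contain at most $(1+2\beta)H$ misses. Apply Theorem 2 to these intervals alone, with rate $\beta+1/2$, $k=2$ and $\delta=(1-2\beta)/12$. The event in (5) is certain. For every nominal predictor and all large $H$, the full run thus has

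$$
L\ge c\sqrt{H\ln H}\,/\,n, \tag{6}
$$

where $c>0$ depends only on $\beta$ and $\sigma$. For fixed $n\ge2/\beta$, this exceeds the optimum in Theorem 5 by an unbounded factor. It also excludes width $O(\sqrt H)$ unless $n$ is at least of order $\sqrt{\ln H}$, whereas order $\log^*H$ suffices by Theorem 6.

### 3.2 Escalating intervals

Let $S_t=\sum_{\tau<t}(C_\tau-m)$ and $e_t=C^H_t-mH=S_{t+H}-S_t$. We use the maximal form of Hoeffding's inequality [11] and Bernstein's inequality [12]:

$$
\mathbb P\Big[\max_{t\le d}|S_t|>x\Big]\le2e^{-2x^2/d},\qquad
\mathbb P\big[|e_t|>x\big]\le2\exp\Big(\frac{-x^2}{2H\sigma^2+2x/3}\Big). \tag{7}
$$

Let $\hat m_t$ be the average of $C_0,\dots,C_{t-1}$, with $\hat m_0=0$, and define the scale

$$
r_t=4\sqrt H\,\Big(1\vee\big(\tfrac{H}{t\vee1}\big)^{3/4}\Big).
$$

Since $\sum_{t<N}(t\vee1)^{-3/4}\le4N^{1/4}$ and $N\ge H$, the average of $r_t$ over $t<N$ is at most $20\sqrt H$.

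**Lemma 3.** *For every $z>0$,*

$$
\mathbb P\Big[\max_{t<N}|e_t|>2z\sqrt H\Big]\le4ne^{-z^2},\qquad
\mathbb P\Big[\max_{t<N}\frac{|C^H_t-H\hat m_t|}{r_t}>z\Big]\le5ne^{-z^2}.
$$

**Proof.** For $iH\le t<(i+1)H$, we have $|e_t|\le2\max_{v\le2H}|S_{iH+v}-S_{iH}|$. The first bound follows from (7) and a union bound over $\lceil n\rceil\le2n$ blocks.

The second bound is trivial for $z<1$, so let $z\ge1$. In view of the first bound, it suffices to show that $H|\hat m_t-m|\le zr_t/2$ for all $t$, except with probability $e^{-z^2}$. This always holds at $t=0$. For $t\ge1$, a violation means that

$$
|S_t|>2z\sqrt H\,\big((t/H)\vee(t/H)^{1/4}\big).
$$

For $i\in\mathbb Z$, (7) bounds the probability of a violation with $2^i\le t/H<2^{i+1}$ by

$$
2\exp\big(-4z^2(2^i\vee2^{-i/2})\big)\le2\exp\big(-4z^2(1+|i|/3)\big).
$$

The sum over $i$ is at most $4e^{-4z^2}\le e^{-z^2}$. ∎

**Definition 1 (Escalating forecaster).** Choose an integer $1\le k\le\log^*H+1$ with $kH\le\beta N$. Choose nominal intervals $J_t$, determined by $\mathcal D_t$, for $t<N-kH$. The forecaster starts in stage $k$ and moves down one stage at a time.

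- In stage $k$, it issues $J_t$ if $t<N-kH$, and the empty interval otherwise. The stage ends as soon as more than $\beta N-kH$ of the $J_t$ have been observed to miss.
- In stage $j$, for $1\le j<k$, it issues $H\hat m_t\pm2r_t\sqrt{\ell_j}$. The stage ends as soon as one of its own intervals is observed to miss.
- In stage $0$, it issues $[0,H]$.

Let $M_J$ count the misses of all the $J_t$, whether issued or not, and let $L_J=N^{-1}\sum_{t<N-kH}\mathbb E|J_t|$.

**Theorem 4.** *The escalating forecaster is certified for any nominal intervals. Its width satisfies*

$$
L\le L_J+80\sqrt{H\ell_{k-1}}\;\mathbb P[M_J>\beta N-kH]+800\,n\sqrt H\,\ell_{k-2}^{-3}, \tag{8}
$$

*where the last term is absent if $k=1$.*

**Proof.** Fix a cost sequence and a seed. There are two cases.

Case i) $M_J\le\beta N-kH$. Stage $k$ never ends, and the empty intervals add $kH$ misses. So (2) holds.

Case ii) $M_J>\beta N-kH$. Let $t$ index the nominal miss that first takes the count above $\beta N-kH$. Stage $k$ issues nothing from time $t+H$ onward, so it has at most $\beta N-kH+H$ misses. Each of the stages $k-1,\dots,1$ ends $H$ steps after issuing its first missing interval, and so has at most $H$ misses. Stage $0$ has none. Again (2) holds.

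For the width, a stage $j<k$ that is reached contributes at most $80\sqrt{H\ell_j}$ to the time average. Stage $k-1$ is reached only in Case ii), which gives the second term of (8). For $1\le j<k$, stage $j-1$ is reached only if an interval of stage $j$ misses. By Lemma 3, this has probability at most $5ne^{-4\ell_j}=5n\ell_{j-1}^{-4}$. These stages contribute at most

$$
400\,n\sqrt H\sum_{j=1}^{k-1}\ell_{j-1}^{-7/2}\le800\,n\sqrt H\,\ell_{k-2}^{-3},
$$

where we used $\ell_{j-1}\ge2\ell_j$ and $\ell_{k-2}>1$. ∎

The bounds (5) and (8) match in the following sense. The first says that spending the reserve of about $kH$ misses must have probability at most about $\ell_{k-1}^{-1/2}$. The second says that this probability is affordable.

### 3.3 Short runs

**Theorem 5.** *Write $\beta N/H=k+\theta$, with $k$ an integer and $0\le\theta<1$. Let $H\to\infty$ with $1\le k\le(1-\varepsilon)\log^*H$ for some fixed $\varepsilon>0$. Then*

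$$
(1-\theta)(1-\beta)-o(1)\ \le\ \frac{L^\star}{2\sigma\sqrt{H\ell_k}}\ \le\ (1-\theta)\Big(1-\beta+\frac\theta n\Big)+o(1). \tag{9}
$$

*The term $\theta/n$ can be omitted if $(1-\beta)n$ is an integer. Moreover, a certified forecaster that does not know $\mathbb P$ achieves $L\le(80+o(1))\sqrt{H\ell_k}$.*

**Remark 3.** The two sides of (9) agree if $\theta=0$, if $k\to\infty$, or if $(1-\beta)n$ is an integer. Their leading terms always differ by a factor of at most $1+\beta/(2-2\beta)$, which is below $1.03$ at 95% coverage.

**Proof.** Put $\Lambda=\ell_k$, $N'=N-kH$ and $\rho_0=\sqrt H\Lambda^{1/4}$. Then $\ell_{k-1}=e^\Lambda$ and $\Lambda\le\ln H$. By (1), $\Lambda\to\infty$, and both $k$ and $n$ are $o(\ln\Lambda)$. In particular, the last term of (8) is $o(\sqrt H)$. We also have

$$
N'=(1-\beta)N+\theta H>H. \tag{10}
$$

*Unknown distribution.* Take $J_t=H\hat m_t\pm2r_t\sqrt\Lambda$. Then $L_J\le80\sqrt{H\Lambda}$, and Lemma 3 gives $\mathbb P[M_J>0]\le5ne^{-4\Lambda}$. The last claim follows from (8).

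*Upper bound.* Fix $\eta>0$ and let $\rho=(1+3\eta)\sigma\sqrt{H\Lambda}$. We first show that

$$
\mathbb P\Big[\max_{t<N}|e_t|>\rho\Big]=o(e^{-\Lambda/2}). \tag{11}
$$

Split time into $O(n)$ blocks of length $d=\lceil\eta^2\sigma^2H\rceil$. In a block starting at $t_0$,

$$
|e_t|\le|e_{t_0}|+|S_t-S_{t_0}|+|S_{t+H}-S_{t_0+H}|.
$$

By (7), the first term exceeds $(1+\eta)\sigma\sqrt{H\Lambda}$ with probability at most $2e^{-(1+\eta)^2\Lambda/(2+o(1))}$. Each of the other two exceeds $\eta\sigma\sqrt{H\Lambda}$ somewhere in the block with probability at most $2e^{-2\Lambda}$. A union bound gives (11).

Let $A=\{0\le t<N':(t\bmod H)<\lfloor\theta H\rfloor\}$. Set $J_t=mH\pm\rho_0$ if $t\in A$ and no nominal miss has yet been observed. Otherwise set $J_t=mH\pm\rho$.

Outside the event in (11), only the narrow intervals can miss. All their misses lie among $H$ consecutive indices, starting with the first miss. Any $H$ consecutive indices contain at most $\theta H$ elements of $A$, so $M_J\le\theta H=\beta N-kH$. The second term of (8) is therefore $o(\sqrt H)$.

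For large $H$, Lemma 3 bounds the probability that any $J_t$ misses by $4ne^{-\sqrt\Lambda/4}=o(1)$. Since $\rho_0=o(\rho)$,

$$
L_J\le2\rho\Big(\frac{N'-\#A}{N}+o(1)\Big).
$$

Now $\#A\ge\lfloor\theta H\rfloor N'/H$. Using (10) and letting $\eta\downarrow0$ gives the upper bound in (9). If $(1-\beta)n$ is an integer, then (10) gives $N'-\#A=(1-\theta)(1-\beta)N$ exactly.

*Lower bound.* By passing to subsequences, we may assume that $\theta$ converges. The bound is trivial if the limit is one, so suppose that it is smaller. It suffices to consider certified forecasters with $L\le3\sigma\sqrt{H\Lambda}$, for which $w=O(n\sqrt\Lambda)$.

Fix $\eta>0$ so small that $b=\lceil(\theta+\eta)H\rceil\le H$ eventually. Theorem 2 with $\delta=\eta/(3k)$ gives, for large $H$,

$$
\mathbb P[M>b]\le\Lambda e^{-\Lambda/2}. \tag{12}
$$

Fix $a\in(0,1)$, and put $\lambda=(a/\sigma)\sqrt{\Lambda/H}=o(1)$ and $v=\lambda\sigma^2$. For $0\le s\le N'+H-2$, let $\mathbb Q_s^\pm$ be the law obtained by tilting $C_s,\dots,C_{s+H-1}$ by $\pm\lambda$. Under this law, the log-likelihood ratio has mean

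$$
H\big(\lambda^2\sigma^2/2+O(\lambda^3)\big)=(a^2/2+o(1))\Lambda
$$

and variance $O(\Lambda)$. It thus exceeds $(1+a^2)\Lambda/4$ with probability $o(1)$. By (12), uniformly in $s$,

$$
\mathbb Q_s^\pm[M>b]\le e^{(1+a^2)\Lambda/4}\,\mathbb P[M>b]+o(1)=o(1). \tag{13}
$$

We now bound the following sum in two ways:

$$
K=\sum_\pm\ \sum_{t=0}^{N'-1}\ \sum_{s=t}^{t+H-1}\mathbb Q_s^\pm\big[C^H_t\notin I_t\big].
$$

First fix $s$ and the sign. At most $H\wedge(s+1)\wedge(N'+H-1-s)$ values of $t$ occur. By (13), their expected number of misses is also at most $b+o(H)$. Since $b\le H<N'$,

$$
K\le2\sum_{s=0}^{N'+H-2}\big(b\wedge(s+1)\wedge(N'+H-1-s)\big)+o(HN)=2b(N'+H-b)+o(HN). \tag{14}
$$

Next fix $t$, and let $i=t+H-s\in\{1,\dots,H\}$. Under $\mathbb Q_s^\pm$, the interval $I_t$ has the same law as under $\mathbb P$, because $t\le s$. The cost $C^H_t$ has mean $mH\pm iv$ and variance at most $H/4$. Chebyshev's inequality gives

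$$
\mathbb Q_s^\pm\big[C^H_t\in I_t\big]\le\mathbb P\big[\operatorname{dist}(mH\pm iv,\,I_t)\le\rho_0\big]+\frac1{4\sqrt\Lambda}.
$$

The $2H$ points $mH\pm iv$ are at least $v$ apart. At most $(|I_t|+2\rho_0)/v+1$ of them are therefore within $\rho_0$ of $I_t$. Since $\rho_0/v=o(H)$, summation gives

$$
K\ge2HN'-NL/v-o(HN). \tag{15}
$$

Together, (14) and (15) yield $NL/v\ge2(H-b)(N'-b)-o(HN)$. Using (10) and $vH=a\sigma\sqrt{H\Lambda}$, we obtain

$$
\frac{L}{2\sigma\sqrt{H\Lambda}}\ge a(1-\theta-\eta)\Big(1-\beta-\frac\eta n\Big)-o(1).
$$

Let $a\uparrow1$ and $\eta\downarrow0$. ∎

### 3.4 Long runs

The sequence of iterated logarithms ends when the budget reaches about $H\log^*H$. Only the budget in excess of this reserve can be spent on ordinary fluctuations.

**Theorem 6.** *Let $H\to\infty$ with $H\log^*H/N\to\gamma\in[0,\infty]$. Then*

$$
\frac{L^\star}{2\sigma\sqrt H}\to
\begin{cases}
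(1-\gamma)\,\psi^{-1}\!\Big(\dfrac{1-\beta}{1-\gamma}\Big)&\text{if }\gamma<\beta,\\[2mm]
\infty&\text{if }\gamma\ge\beta.
\end{cases} \tag{16}
$$

*For $\gamma<\beta$, certified forecasters that do not know $\mathbb P$ come arbitrarily close to this limit.*

**Remark 4.** The function $\psi^{-1}$ is strictly convex on $[0,1)$ and vanishes at zero. The limit in (16) therefore exceeds $\psi^{-1}(1-\beta)$ whenever $\gamma>0$. Hence $L^\star/L_{\mathrm G}\to1$ if and only if $N/(H\log^*H)\to\infty$.

**Proof.** *Lower bound.* Suppose that, along a subsequence, certified forecasters satisfy $L/(2\sigma\sqrt H)\to x<\infty$. Fix small $\varepsilon,\delta>0$.

If $\gamma>0$, put $k=\lfloor n\rfloor\wedge\lfloor(1-\varepsilon)\log^*H\rfloor$. Then $w=O(n)=O(\log^*H)$, so (1) and Theorem 2 give

$$
\mathbb P\big[M>\beta N-(1-3\delta)kH\big]\to0. \tag{17}
$$

If $\gamma=0$, put $k=0$ and let $M$ count all misses. Then (17) follows from (2).

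If $\gamma>\beta$, we have $\liminf k/n\ge\frac12\wedge(1-\varepsilon)\gamma$. For small $\varepsilon$ and $\delta$, the threshold in (17) is then eventually negative, which is a contradiction.

Now let $\gamma\le\beta$, so that $k/n\to g=(1-\varepsilon)\gamma$. The cost $C^H_t$ is independent of $I_t$. The central limit theorem holds uniformly over intervals, and centred intervals have the largest Gaussian probability for their length. Hence, uniformly in $t$,

$$
\mathbb P\big[C^H_t\in I_t\big]\le\mathbb E\,\psi\Big(\frac{|I_t|}{2\sigma\sqrt H}\Big)+o(1).
$$

Sum over $t<N'=N-kH$. Since $\psi$ is increasing and concave on $[0,\infty)$,

$$
N'-\mathbb EM\le N'\,\psi\Big(\frac{NL}{2\sigma\sqrt H\,N'}\Big)+o(N).
$$

By (17), this implies $1-\beta-3\delta g\le(1-g)\psi\big(x/(1-g)\big)$. Letting $\delta,\varepsilon\downarrow0$ gives

$$
1-\beta\le(1-\gamma)\,\psi\Big(\frac x{1-\gamma}\Big).
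$$

This is the required bound if $\gamma<\beta$, and it is impossible if $\gamma=\beta$.

*Upper bound.* Let $\gamma<\beta$, so that $n\to\infty$. Let $k\ge1$ be the least integer with $\ell_{k-1}\le n$, and put $N'=N-kH$. Then $k\le\log^*H+1$. If $\gamma>0$, (1) also gives $k/\log^*H\to1$. In either case $k/n\to\gamma$, so $kH\le\beta N$ eventually.

Fix $z>z'>\psi^{-1}\big((1-\beta)/(1-\gamma)\big)$ and let $t_0=\lceil H\sqrt n\rceil=o(N)$. Let $\hat\sigma^2$ be the variance of the empirical distribution of the first $t_0$ costs. Take $J_t$ empty for $t<t_0$, and

$$
J_t=H\hat m_{t_0}\pm z\hat\sigma\sqrt H,\qquad t_0\le t<N'.
$$

For fixed $\eta>0$, Hoeffding's inequality for $C_\tau$ and $C_\tau^2$ shows that

$$
\sqrt H\,|\hat m_{t_0}-m|\le\eta\quad\text{and}\quad|\hat\sigma-\sigma|\le\eta,
$$

except with probability $e^{-\Omega(\sqrt n)}$. Condition on values of the first $t_0$ costs for which both inequalities hold.

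For small $\eta$ and large $H$, each $J_t$ with $t\ge t_0$ then covers with probability at least $\psi(z')$. For some constant $c>0$, the conditional mean of $M_J$ is thus at most

$$
t_0+N'\big(1-\psi(z')\big)\le\beta N-kH-cN .
$$

Miss indicators at least $H$ steps apart are conditionally independent, so the conditional variance is at most $NH/2$. Chebyshev's inequality gives $\mathbb P[M_J>\beta N-kH]=O(1/n)$.

We have $\ell_{k-1}\le n$, and $\ell_{k-2}>n$ when $k\ge2$. The last two terms of (8) are therefore $o(\sqrt H)$. Since $\mathbb E\hat\sigma\le\sigma$, we also have $L_J\le2z\sigma\sqrt H\,(1-\gamma+o(1))$. Letting $z$ decrease to $\psi^{-1}\big((1-\beta)/(1-\gamma)\big)$ completes the proof. ∎

## 4. Numerical examples

We evaluate the formulas at the coverage level $1-\beta=95\%$ used in [6]. The entries are leading terms as $H\to\infty$, not simulation results.

| Number of forecasts $N$ | Optimal mean width $L^\star$ |
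|---|---|
| $10H$ | of order $H$ |
| $20H$ | $1.90\,\sigma\sqrt{H\ln H}$ |
| $30H$ | between $0.95$ and $0.97$ times $\sigma\sqrt{H\ln H}$ |
| $40H$ | $1.90\,\sigma\sqrt{H\ln\ln H}$ |
| $60H$ | $1.90\,\sigma\sqrt{H\ln\ln\ln H}$ |
| $25H\log^*H$ | $4.92\,\sigma\sqrt H$ |
| $100H\log^*H$ | $4.06\,\sigma\sqrt H$ |
| $N\gg H\log^*H$ | $3.92\,\sigma\sqrt H$ |

The experiments in [6] have $\beta N/H\approx1.5$ for synthetic demand and $\beta N/H\approx4.2$ for electricity demand. Budgets of only a few horizons thus occur in the intended applications. Those horizons, $10$ and $48$, are too short for our asymptotic formulas to serve as numerical predictions.

## 5. Discussion

We have determined how far the tightness of certified cost inference can be improved on i.i.d. costs. The limitation comes from the certificate and the overlap of the horizons, so better prediction models cannot remove it. The best response to observed misses is to widen the intervals in stages, with the squared widening factor exponentiated at each stage.

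The certificate in Theorem 4 holds under every order policy with bounded costs. Its width bound uses independence only through the second inequality of Lemma 3, and so extends to dependent costs that satisfy that inequality. The lower bounds concern i.i.d. costs and are not claimed for policies that steer their own costs.

The sharp constants use empty or very narrow intervals, which (2) permits. The optimal order in Theorem 5 needs neither. The data-driven forecaster there can keep issuing $H\hat m_t\pm2r_t\sqrt{\ell_k}$ in place of its empty intervals, with the same guarantees.

Two questions remain open. One is the small gap in (9) for bounded $n$ and fractional budgets. The other is the exact order of $L^\star$ within the transitions $\theta\to1$ and $\gamma=\beta$.
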